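# The Shape Offset of the Gamma Kernel Distribution Function Estimator: A Sharp Threshold at One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

The gamma kernel estimator of a distribution function on $(0,\infty)$ uses the shape parameter $x/b+1$, where $b$ is the smoothing parameter. We replace it by $x/b+c$ and compare the exact mean integrated square errors (MISE) of the offsets $c\ge0$. When the error is integrated over the whole line, the MISE is strictly increasing for $c\ge1/3$, and $c=1$ is the worst offset in $[0,1]$. This holds for every distribution with finite mean, every sample size $n$ and every $b$. The offsets admissible within the family are exactly those in $[0,1/3]$. On the half-line a restriction on $b$ is necessary. There $c=1/3$ beats $c=1$ for every distribution that is new better than used in expectation, provided $n\ge5$ and $b$ is at most a tenth of the mean. The main tool is a sharp inequality: for $d\ge2/3$, the variable $\chi_d-\sqrt{d-2/3}$ is stochastically larger than $N(0,1/2)$.

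**Keywords:** Asymmetric kernels; Cumulative distribution; Admissibility; Incomplete gamma function.

## Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from an unknown cumulative distribution function (CDF) $F$ on $(0,\infty)$. Smoothing the empirical distribution with a symmetric kernel goes back to [1, 2]. To avoid bias at the origin, [3] introduced the gamma kernel density estimator

$$\hat f_G(x)=n^{-1}\sum_{i=1}^n\frac{X_i^{x/b}e^{-X_i/b}}{b^{x/b+1}\Gamma(x/b+1)},$$

and [4] brought asymmetric kernels into CDF estimation. Mansouri, Sayyid Al-Farttosi, Mombeini and Chinipardaz [5] set the integral of $\hat f_G$ aside as intractable. They studied instead the case $c=1$ of

$$\hat F_c(x)=n^{-1}\sum_{i=1}^nQ(x/b+c,\,X_i/b). \tag{1}$$

Here $Q(a,t)=P(G_a>t)$, and $G_a$ is a gamma variable with shape $a$ and scale 1. The same estimator appears in [6]. For a smooth density $f$, both papers give its MISE on $(0,\infty)$ as

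$$n^{-1}\int_0^\infty F(1-F)\,dx-n^{-1}b^{1/2}V+b^2B_1+o(n^{-1}b^{1/2}+b^2), \tag{2}$$

where $V=\pi^{-1/2}E\sqrt{X_1}$ and $B_1=\int_0^\infty(f+xf'/2)^2dx$. This leads to the smoothing parameter $b_{opt}=(V/(4B_1n))^{2/3}$.

The offset $c=1$ is inherited from density estimation, where it keeps the kernel bounded. The summands in (1) are bounded for every $c$, so it is natural to ask whether $c=1$ is the right choice here.

Earlier work on this question is asymptotic. The Szász estimator of [7] has the leading bias and variance that correspond to $c=0$. For gamma-type density estimators, [8] optimised an offset in the asymptotic MISE, and the value $1/4$ appears there. Exact risk comparisons are available for convolution kernels through Fourier methods [9, 10], but (1) is not a convolution. We know of no such comparison for gamma kernels.

In this paper, we show that the question has an exact, distribution-free answer when the error is integrated over the whole line. For all $F$ with finite mean, all $n$ and all $b$, the offset $1/3$ beats every larger offset, and no smaller offset has this property. Under the same criterion, $\hat F_1$ is also beaten by the integrated density estimator, provided the integral is taken from the right. We then transfer the comparison of $1/3$ with $1$ to the half-line under explicit conditions on $F$, $n$ and $b$.

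These results rest on the inequality

$$Q(s+\tfrac13,t)>\Phi(2\sqrt s-2\sqrt t),\qquad s\ge0,\ t>0, \tag{3}$$

where $\Phi$ is the standard normal CDF. The diagonal $s=t$ is the theorem of Chen and Rubin [11] that the median of $G_a$ exceeds $a-1/3$; see also [12]. Pinelis [13] proved that $\chi_d-\sqrt{d-1}$ is stochastically larger than $N(0,1/2)$, which is (3) with $1/2$ in place of $1/3$. Inequality (3) replaces $d-1$ by $d-2/3$, and this constant is the best possible.

The next section contains the theorems, and the section after it evaluates the size of the gain. The inequalities for $Q$ are proved in the Appendix. Throughout, $\phi=\Phi'$, the smoothing parameter is nonrandom, and the following assumption is in force.

**Assumption 1:** $F(0)=0$, and the mean $m=E(X_1)$ is finite.

## Exact and asymptotic properties of the offset estimators

For $t>0$, put $Q(a,t)=0$ when $a\le0$. Then $Q(\cdot,t)$ is the continuous CDF of a variable $T_t$, known as a continuous Poisson variable [14]. The recurrence

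$$Q(a+1,t)-Q(a,t)=\frac{t^ae^{-t}}{\Gamma(a+1)},\qquad a\ge0, \tag{4}$$

shows that $\lfloor T_t\rfloor$ is Poisson with mean $t$. Hence $t\le E(T_t)\le t+1$.

Formula (1) now defines a continuous CDF on the whole line, supported on $[-cb,\infty)$, and $\hat F_c(x)=\hat F_0(x+cb)$. By (4), $\hat f_G(x)=b^{-1}\{\hat F_0(x+b)-\hat F_0(x)\}$ for $x\ge0$. Define $\tilde F=\int_0^1\hat F_c\,dc$. Differentiating it gives

$$\tilde F(x)=1-\int_x^\infty\hat f_G(u)\,du,\qquad x\ge0.$$

So the integrated density estimator is exactly the average of the offset estimators over $[0,1]$.

We consider the two risks

$$R(c)=E\int_{-\infty}^\infty(\hat F_c-F)^2dx,\qquad R_+(c)=E\int_0^\infty(\hat F_c-F)^2dx.$$

The second is the criterion of [5, 6]. Since $\hat F_c((u-c)b)=\hat F_u(0)$, they differ by a boundary term:

$$R(c)-R_+(c)=b\int_0^cE\big(\hat F_u(0)^2\big)\,du. \tag{5}$$

Let $S,S'$ be independent copies of $X_1/b$, and define

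$$H_c(s,t)=Q(s+c,t)+Q(t+c,s)-1.$$

In the identity

$$(\hat F_c-F)^2=\hat F_c(1-F)+F(1-\hat F_c)-\hat F_c(1-\hat F_c)-F(1-F),$$

the last two terms have whole-line integrals that are free of $c$ and have finite expectations. Also, $E\hat F_c$ is the CDF of $b(T_S-c)$. Therefore $R(c)=bE|T_S-S'-c|+\text{const}$, with $T_S$ independent of $S'$. Thus $R$ is convex, and

$$R'(c)=b\{2E\,Q(S'+c,S)-1\}=b\,E\,H_c(S,S'). \tag{6}$$

In particular, differences of $R$ do not depend on $n$.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $n\ge1$ and $b>0$.*

*a. $R$ is strictly increasing on $[1/3,\infty)$.*

*b. $R(c)<R(1)$ for $0\le c<1$. The whole-line MISE of $\tilde F$ is also less than $R(1)$.*

*c. If $0\le c_0\le1/3$, $c\ge0$ and $c\ne c_0$, then $R(c_0)<R(c)$ for some $F$ with a smooth density of compact support in $(0,\infty)$.*

*Hence, under the risk $R$, the estimator $\hat F_c$ is admissible within the family $\{\hat F_u:u\ge0\}$ if and only if $c\le1/3$.*

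**Proof:** Inequality (3) is Lemma 1 of the Appendix. Adding it to the same inequality with $s$ and $t$ exchanged gives

$$H_{1/3}(s,t)>0,\qquad s,t>0. \tag{7}$$

Since $H_c$ increases with $c$, part a follows from (6).

In the same way, Lemma 2 gives $\int_0^1H_c(s,t)\,dc>0$, so $R(0)<R(1)$. Convexity gives $R(c)<R(1)$ on $[0,1)$. By Jensen's inequality, the MISE of $\tilde F$ is at most $\int_0^1R(c)\,dc<R(1)$.

For part c, first let $F$ be the point mass at $bs$. Then

$$R(c)-R(c_0)=b\int_{c_0}^cH_u(s,s)\,du. \tag{8}$$

For each $u>0$, $H_u(s,s)\to1$ as $s\to0$. So (8) is positive when $c>c_0$ and $s$ is small. For $c<c_0$ we use the Edgeworth expansion

$$P(G_a\le a+z\sqrt a)=\Phi(z)+\frac{(1-z^2)\phi(z)}{3\sqrt a}+o(a^{-1/2}),$$

which is uniform in $z$ as $a\to\infty$. Uniformly for $u\in[0,1]$, it gives

$$H_u(s,s)=\sqrt{\frac2{\pi s}}\Big(u-\frac13\Big)+o(s^{-1/2}),\qquad s\to\infty. \tag{9}$$

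So (8) is positive when $c<c_0\le1/3$ and $s$ is large. Since $H_u$ is bounded and continuous, the strict inequality persists for smooth densities concentrated near $bs$. ∎

Expansion (9) also shows that $1/3$ cannot be lowered in (3) or (7).

We now turn to the half-line. Recall that $F$ is *new better than used in expectation* (NBUE) if $\int_x^\infty(1-F)\,du\le m(1-F(x))$ for all $x\ge0$. This class contains all distributions with increasing hazard rate, and hence all log-concave densities on $(0,\infty)$.

**Theorem 2.** *Suppose that Assumption 1 holds and $0<b\le m/10$.*

*a. For every $n$, $\;R(1)-R(1/3)\ge b^2/(13m)$.*

*b. If $F(x)\le Mx$ for all $x>0$, then*

$$R_+(1)-R_+(1/3)\ge b^2\Big(\frac1{13m}-\frac{26M^2b}{81}-\frac{2M}{9n}\Big).$$

*c. If $F$ is NBUE and $n\ge5$, then $R_+(1/3)<R_+(1)$.*

**Proof:** Let $p$ be the density of $W=\sqrt S+U$, where $U$ is uniform on $(0,1)$ and independent of $S$. The intervals $[\sqrt s,\sqrt s+1]$ and $[\sqrt t,\sqrt t+1]$ overlap in a set of length $(1-|\sqrt s-\sqrt t|)_+$. Every point $v$ of that set satisfies $v\ge\max(\sqrt s,\sqrt t)$. Lemma 3 therefore gives

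$$E\,H_{1/3+\gamma}(S,S')\ge\gamma\sqrt{2/\pi}\;I,\qquad I=\int_0^\infty\frac{p(v)^2}{1+v}\,dv,$$

for $0\le\gamma\le2/3$. By (6), $R(1)-R(1/3)\ge\frac29\sqrt{2/\pi}\,bI$.

Put $r=m/b\ge10$ and $\nu=1.35r$. Then $E(W^2)\le r+\sqrt r+1/3\le\nu$. By the Cauchy–Schwarz inequality,

$$4\nu^2\le\{E(3\nu-W^2)_+\}^2\le I\int_0^{\sqrt{3\nu}}(3\nu-v^2)^2(1+v)\,dv=\frac{9\nu^3}2\Big(1+\frac{16}{5\sqrt{3\nu}}\Big)I.$$

Since $3\nu\ge40.5$, the factor in parentheses is below $1.503$. Hence $I\ge0.438/r$. Part a follows because $0.438\cdot\frac29\sqrt{2/\pi}>1/13$.

For part b, let $0<c\le1$ and let $G_c'$ be an independent copy of $G_c$. We have

$$E\hat F_c(0)\le E\,F(bG_c)\le Mbc,$$

$$n\operatorname{var}\hat F_c(0)\le E\big(Q(c,S)^2\big)\le Mb\,E\min(G_c,G_c').$$

The ratio $\min(G_c,G_c')/(G_c+G_c')$ is independent of its denominator. It has a nonincreasing density on $(0,1/2)$, so its mean is at most $1/4$. Thus $E\min(G_c,G_c')\le c/2$, and

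$$E\big(\hat F_c(0)^2\big)\le M^2b^2c^2+\frac{Mbc}{2n}.$$

Integrating over $[1/3,1]$ and using (5) and part a proves part b.

If $F$ is NBUE, then $mF(x)\le\int_0^x(1-F)\,du\le x$, so we may take $M=1/m$. Part c follows from $\frac1{13}>\frac{26}{810}+\frac2{45}$. ∎

This range of $b$ covers the smoothing parameter that is tuned for $\hat F_1$.

**Corollary 1.** *Suppose that $F$ is NBUE, has two bounded continuous derivatives on $(0,\infty)$, and has $B_1<\infty$. At $b=b_{opt}$, we have $R_+(1/3)<R_+(1)$ for every $n\ge16$.*

**Proof:** On $(0,3m)$ let $k(x)=1-u+u\log u$, where $u=x/(3m)$. Then $k-xk'=1-u$ and $\int_0^{3m}k^2dx=7m/18$. Integration by parts gives

$$\int_0^{3m}\Big(f+\frac{xf'}2\Big)k\,dx=\frac12E\Big(1-\frac{X_1}{3m}\Big)_+\ge\frac13.$$

By the Cauchy–Schwarz inequality, $B_1\ge2/(7m)$. Also $V\le\sqrt{m/\pi}$. Hence $b_{opt}\le m\{7/(8\sqrt\pi\,n)\}^{2/3}$, which is less than $m/10$ for $n\ge16$. ∎

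Some restriction on $b$ is unavoidable on the half-line. For every $b$,

$$R_+(1)\le E\int_0^\infty\{(1-\hat F_1)+(1-F)\}\,dx=bE(T_S-1)_++m\le2m.$$

For $b\ge1$ and $b/30\le x\le b/15$, however, we have $1-E\hat F_{1/3}(x)\ge P(G_{2/5}\le S)\ge\kappa b^{-2/5}$, where $\kappa>0$ depends only on $F$. On the same interval $1-F(x)\le30m/b$. So $R_+(1/3)\to\infty$ as $b\to\infty$.

The threshold $1/3$ in Theorem 1 comes from distributions that are concentrated on the scale of the kernel. For a fixed density and small $b$, the best offset is slightly lower. No differentiability is needed to identify it.

**Theorem 3.** *Suppose that Assumption 1 holds and that $F$ has a square-integrable density $f$. For each $c\ge0$, as $b\to0$,*

$$R(c)-R(1/4)=b^2\Big(c-\frac14\Big)^2\int_0^\infty f^2dx+o(b^2),$$

*uniformly in $n$. The same expansion holds for $R_+$ if $n\sqrt b$ is bounded away from zero.*

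**Proof:** By (6), $b^{-2}R'(c)=\mathcal H_b(f)$, where

$$\mathcal H_b(g)=b^{-1}\iint H_c(x/b,y/b)g(x)g(y)\,dx\,dy.$$

For every $s>0$,

$$\int_0^\infty H_c(s,t)\,dt=s+c-E(T_s-c)_+.$$

The right side is at most $2c$, and it is Lipschitz in $c$ with constant 2. Now $H_{1/3}>0$ by (7), and $H_c-H_{1/3}$ has constant sign. Hence $\int_0^\infty|H_c(s,t)|\,dt\le\frac23+2|c-\frac13|$. By Schur's test, the quadratic forms $\mathcal H_b$ are bounded on $L^2(0,\infty)$, uniformly in $b$ and in bounded $c$.

Let $g$ be smooth with compact support in $(0,\infty)$, and let $K(x)=\int_0^xg\,du$. Using $(\int g)^2=2\int Kg$, we get

$$\mathcal H_b(g)=2\int_0^\infty b^{-1}\{E\,K(bG_{x/b+c})-K(x)\}\,g(x)\,dx.$$

Uniformly on the support of $g$, the variable $bG_{x/b+c}-x$ has mean $cb$, second moment $bx+O(b^2)$ and third absolute moment $O(b^{3/2})$. By Taylor expansion,

$$\mathcal H_b(g)\to2\int_0^\infty\Big(cg+\frac{xg'}2\Big)g\,dx=2\Big(c-\frac14\Big)\int_0^\infty g^2dx.$$

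Uniform boundedness extends the final limit to every $g\in L^2$. Integrating in $c$, with dominated convergence, proves the first claim.

For the second claim, the Cauchy–Schwarz inequality shows that $F(x)/\sqrt x$ is bounded and tends to zero at the origin. Hence $\mu_b=E\,F(bG_{c+1})=o(\sqrt b)$. For $u\le c+1$ we have $E(\hat F_u(0)^2)\le\mu_b^2+\mu_b/n=o(b)$. So the boundary terms in (5) are $o(b^2)$. ∎

## Results

In this section, we evaluate the gain on the half-line. Suppose that (2) holds, that $f$ is square-integrable, and that $b$ is of order $n^{-2/3}$. By Theorem 3, (2) then holds for $\hat F_c$ with $B_1$ replaced by

$$B_c=B_1-(1-c)\Big(c+\frac12\Big)\int_0^\infty f^2dx.$$

After optimising $b$, the improvement over the empirical distribution is asymptotic to $\frac34\{V^4/(4B_c)\}^{1/3}n^{-4/3}$. Changing the offset from 1 to $c$ multiplies this improvement by $(B_1/B_c)^{1/3}$.

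Table 1 treats four of the families used in [5]. For these, integration by parts gives $B_1/B_c=(\lambda+2)/(\lambda+4c^2-2c)$, where $\lambda=\int x^2f'^2/\int f^2$.

**Table 1.** Ratios of the squared-bias constants, computed from the formula above.

| Distribution | $\lambda$ | $B_1/B_{1/3}$ | $B_1/B_{1/4}$ | $(B_1/B_{1/3})^{1/3}$ |
|---|---|---|---|---|
| Exponential | 1/2 | 9.00 | 10.00 | 2.08 |
| Half normal | 3/4 | 5.21 | 5.50 | 1.73 |
| Log normal, $\sigma=0.75$ | 41/36 | 3.42 | 3.53 | 1.51 |
| Gamma, shape 4 | 2 | 2.25 | 2.29 | 1.31 |

In these examples the offset $1/3$ obtains most of the gain available at $1/4$. The change can also alter the ranking of kernels. For exponential data, $V^4/B_c$ rises from $0.2$ at $c=1$ to $1.8$ at $c=1/3$. For the lognormal kernel, one of the two best performers in [6], Proposition 6.3 of that paper gives the corresponding constant $16/\pi^2\approx1.62$.

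## Appendix

The first lemma compares consecutive shapes and then passes to the normal limit. For Poisson probabilities at the mean, this device goes back at least to [15]. Here the comparison is made along the curves on which $\sqrt t-\sqrt s$ is constant.

**Lemma 1.** *Let $s\ge0$, $t>0$, $\delta=\sqrt{s+1}-\sqrt s$ and $t_1=(\sqrt t+\delta)^2$. Then*

$$Q(s+\tfrac13,t)>Q(s+\tfrac43,t_1)>\Phi(2\sqrt s-2\sqrt t).$$

**Proof.** The map $(s,t)\mapsto(s+1,t_1)$ preserves $\sqrt t-\sqrt s$. Also, $2\sqrt{G_{s+1/3}}-2\sqrt s$ tends in law to $N(0,1)$ as $s\to\infty$. So the second inequality follows by iterating the first.

Fix $s$, put $a=s+1/3$, and let $D(t)=\Gamma(a+1)\{Q(a,t)-Q(a+1,t_1)\}$. By (4),

$$D(t)=\int_t^{t_1}u^ae^{-u}du-t^ae^{-t}.$$

We have $D(0)>0$, and $D(t)\to0$ as $t\to\infty$. If $D$ were not everywhere positive, it would attain a nonpositive minimum in $(0,\infty)$. It therefore suffices to prove that $D>0$ at every local minimum.

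Put $\varepsilon=\delta^2$ and $\Delta=t_1-t=\varepsilon+2\delta\sqrt t$. Let $\rho=\varepsilon/\Delta\in(0,1)$ and $y=\Delta-1$. Then

$$t=\frac{(\Delta-\varepsilon)^2}{4\varepsilon},\qquad t_1=\frac{(\Delta+\varepsilon)^2}{4\varepsilon},\qquad A:=4a\varepsilon=1-\frac{2\varepsilon}3+\varepsilon^2\ge\frac89.$$

Since $dt_1/dt=\sqrt{t_1/t}$, we find $D'(t)=at^{a-1}e^{-t}(e^\Lambda-1)$, where

$$\Lambda=2a\log\frac{\Delta+\varepsilon}{\Delta-\varepsilon}+\log\frac{\Delta^2-\varepsilon^2}A-\Delta,\qquad\frac{d\Lambda}{d\Delta}=\frac{2\varepsilon/3-y^2}{\Delta^2-\varepsilon^2}.$$

From now on let $t$ be a local minimum, so that $\Lambda=0$ and $y^2\le2\varepsilon/3$.

Define $\tau=\Delta-\Delta^{-1}-2\log\Delta$. It vanishes at $\Delta=1$ and has derivative $y^2/\Delta^2$. The derivative of $y^3/(3\Delta)$ is $(1+2y/3)y^2/\Delta^2$. Hence

$$\tau\le0\ \text{ if }y\le0,\qquad\Delta\tau\le\frac{y^3}3\le\frac{2\varepsilon y}9\ \text{ if }y\ge0. \tag{A.1}$$

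*Step 1: $y\le3\varepsilon$.* Suppose that $y>3\varepsilon$. Then $9\varepsilon^2<2\varepsilon/3$, so $\varepsilon<2/27$. Also $\Delta^2-\varepsilon^2\ge\Delta$. We use the three bounds

$$2a\log\frac{1+\rho}{1-\rho}\ge\frac A\Delta,\qquad-\log A\ge1-A,\qquad\log(1-\rho^2)\ge-\frac{\varepsilon^2}{\Delta^2-\varepsilon^2}\ge-\frac{\varepsilon^2}\Delta.$$

With (A.1), they give

$$\Delta\Lambda\ge-\Delta\tau+(1-A)y-\varepsilon^2\ge\Big(\frac49-\varepsilon\Big)\varepsilon y-\varepsilon^2>\frac{\varepsilon^2}9.$$

This contradicts $\Lambda=0$. So $y\le3\varepsilon$, and (A.1) yields

$$\tau\le\frac{2\varepsilon^2}{3\Delta}. \tag{A.2}$$

*Step 2: $D(t)>0$.* Let $J=t^{-a}e^t\int_t^{t_1}u^ae^{-u}du$. We must show that $J>1$. Substitute $u=(\Delta+\varepsilon\theta)^2/(4\varepsilon)$ and regard $\theta$ as uniform on $(-1,1)$. Then

$$J=E\left[\Delta(1+\rho\theta)\Big(\frac{1+\rho\theta}{1-\rho}\Big)^{2a}\exp\Big\{-\frac{\Delta(1+\theta)}2+\frac{\varepsilon(1-\theta^2)}4\Big\}\right].$$

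Expanding the logarithms gives

$$E\log(1+\rho\theta)=-\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k+1)},\qquad E\log\frac{1+\rho\theta}{1-\rho}=\rho+\sum_{k\ge1}\frac{\rho^{2k}+\rho^{2k+1}}{2k+1}.$$

Apply Jensen's inequality to $\log J$. Since $2a\ge2/3$, the terms with $k\ge2$ have a positive total and may be dropped. Writing $q=1/\Delta$, we obtain

$$\begin{aligned}
2\log J&\ge2\log\Delta-\Delta+\frac\varepsilon3-\frac{\rho^2}3+\frac A\Delta\Big(1+\frac\rho3+\frac{\rho^2}3\Big)\\
&=-\tau+\frac\varepsilon3(1-q)^2+\varepsilon^2q\Big(1-\frac{5q}9+\frac{\varepsilon q}3+\frac{Aq^2}3\Big).
\end{aligned}$$

The last factor in parentheses is at least $1-\frac59q+\frac8{27}q^2\ge\frac{71}{96}>\frac23$. By (A.2), $\log J>0$. ∎

**Lemma 2.** *For $s\ge0$ and $t>0$,*

$$\int_0^1Q(s+c,t)\,dc>\Phi(2\sqrt s-2\sqrt t).$$

**Proof.** We use the standard bounds $\log(a+\frac12)<\psi(a+1)<\log(a+1)$ for $a\ge0$, where $\psi$ is the digamma function.

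*Case 1: $100t\ge s+2$.* For $a,h>0$, the additivity of gamma variables gives

$$Q(a+h,t)-Q(a,t)=\int_0^t\frac{u^{a-1}e^{-u}}{\Gamma(a)}Q(h,t-u)\,du.$$

As $h\to0$, we have $Q(h,y)/h\to e^{-y}L(y)$, where $L(y)=\int_0^\infty e^{-v}(y+v)^{-1}dv$. For $h\le1$ this ratio is dominated by $2\int_y^\infty(1+1/v)e^{-v}dv$, which has only a logarithmic singularity at $y=0$. After substituting $u=tv^{1/a}$, we get

$$g(a):=\frac{\partial Q(a,t)}{\partial a}=\frac{t^ae^{-t}}{\Gamma(a+1)}\int_0^1L(t-tv^{1/a})\,dv.$$

The integral increases with $a$ because $L$ is decreasing. Moreover, $\psi(a+1)<\log(100t)$ for $a\le s+1$. So $100^cg(s+c)$ is increasing on $(0,1]$.

Let $\omega(c)=\mathbf 1\{c>1/3\}-c$. It is negative on $(0,1/3)$ and positive on $(1/3,1)$. Therefore

$$\begin{aligned}
\int_0^1Q(s+c,t)\,dc-Q(s+\tfrac13,t)&=\int_0^1\omega(c)g(s+c)\,dc\\
&\ge100^{1/3}g(s+\tfrac13)\int_0^1\omega(c)100^{-c}dc.
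\end{aligned}$$

The last integral equals $(100^{-1/3}-0.99/\log100)/\log100$. It is positive, since $100^{-1/3}>0.2154$ and $0.99/\log100<0.2150$. Lemma 1 completes this case.

*Case 2: $100t<s+2$.* First, $(a+2)^a\le4^a\Gamma(a+1)$ for $a\ge0$. Indeed, equality holds at $a=0$. With $z=a/(a+2)\in[0,1)$, the logarithm of the ratio of the right side to the left has derivative at least $\log(1+3z)-z\ge0$.

For $a>s$ it follows that $1-Q(a,t)\le t^a/\Gamma(a+1)\le25^{-a}$. Hence

$$1-\int_0^1Q(s+c,t)\,dc<\frac{25^{-s}}{\log25}.$$

Next we use Craig's formula [16] for the normal tail, restrict the integral to $[0,1]$, and apply Jensen's inequality:

$$\Phi(-2\sqrt s)=\frac1\pi\int_0^{\pi/2}e^{-2s/\cos^2\theta}d\theta\ge\frac{e^{-2s\tan1}}\pi.$$

Both $\pi$ and $2\tan1$ are less than $3.2$, while $\log25>3.2$. So $25^{-s}/\log25<\Phi(-2\sqrt s)<\Phi(2\sqrt t-2\sqrt s)$, and the result follows. ∎

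**Lemma 3.** *Let $s,t>0$, $w=\max(\sqrt s,\sqrt t)$ and $0\le\gamma\le2/3$. Then*

$$H_{1/3+\gamma}(s,t)\ge\gamma\sqrt{\frac2\pi}\;\frac{(1-|\sqrt s-\sqrt t|)_+}{1+w}.$$

**Proof.** Put $d=2\sqrt s-2\sqrt t$ and $\eta=\gamma/(w+\frac12)$. Both $2\sqrt{s+\gamma}-2\sqrt s$ and $2\sqrt{t+\gamma}-2\sqrt t$ are at least $\eta$. Applying Lemma 1 to each term of $H$ gives

$$\begin{aligned}
H_{1/3+\gamma}(s,t)&\ge\Phi(d+\eta)-\Phi(d-\eta)=2e^{-d^2/2}\int_0^\eta\phi(v)\cosh(vd)\,dv\\
&\ge\sqrt{2/\pi}\;e^{-d^2/2}\,\eta\,(1-\eta^2/6).
\end{aligned}$$

Now

$$\frac{\eta^2}6\le\frac2{27(w+\frac12)^2}\le\frac1{2(w+1)},$$

so $\eta(1-\eta^2/6)\ge\gamma/(1+w)$. Finally, $e^{-2z^2}\ge1-z$ on $[0,1)$, because $-\log(1-z)-2z^2$ vanishes at zero and has derivative $(1-2z)^2/(1-z)$. Hence $e^{-d^2/2}\ge(1-|d|/2)_+$, which completes the proof. ∎
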